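# Exact dynamical exponents for generalized Glauber dynamics with slow memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can be slow because its members have long memories, or because their interactions bring it near a critical point. Generalized Glauber dynamics contains both mechanisms, and we ask how they combine. We consider stationary Ising spins with a common self-memory kernel $\Gamma$ that is a positive mixture of exponentials. The relaxation time and the static susceptibility always satisfy $\chi\Gamma(t_{\rm rel})\le4$. We prove that this bound is sharp up to constants for several zero-field ferromagnets, provided the kernel decays slowly enough. The main case is the critical square-lattice model in a free box of radius $n$. If $\Gamma(t)\asymp(1+t)^{-\alpha}$ with $0<\alpha\le1/8$, the relaxation time is of order $n^{7/(4\alpha)}$, and until that time the autocorrelation of the central spin is of order $(1+t)^{-\alpha/7}$. At and above the critical temperature, we also obtain $t_{\rm rel}\asymp\chi^{1/\alpha}$ for the Curie–Weiss model when $\alpha<1$, and for lattices of dimension at least five when $\alpha$ is small.

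## I. Introduction

Chen et al. [1] introduced generalized Glauber dynamics (GGD) to give the components of a maximum entropy model a memory without changing their joint steady state. In groups of mice, they found that the inferred interactions were too weak to explain the observed time scales by critical slowing down. They therefore fitted a memory kernel for each animal. Their construction raises a question that they did not pursue: if the individuals have memory *and* the group is close to critical, how slow is the group?

Without memory, critical slowing down is hard to quantify. For the planar Ising model in a box of radius $n$, the Glauber relaxation time is expected to grow as $n^{z_0}$. Lubetzky and Sly proved a polynomial upper bound [2], the lower bound $z_0\ge2$ is known [3], and simulations give $z_0\approx2.17$ [4]. No exact value is known.

With memory, there is a prediction. Bonart, Cugliandolo and Gambassi [5] studied the $\phi^4$ Langevin equation with a kernel $t^{-\alpha}$ by perturbative renormalization near four dimensions. Below a crossover value of $\alpha$, their result corresponds to $z=(2-\eta)/\alpha$, where $\eta$ is the static anomalous dimension. Rigorous work on power-law memory has treated the stationary states of a particle in a nonlinear potential [6, 7] and correlations in a harmonic one [8]. We know of no proof of the prediction for a non-Gaussian model at its critical point.

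We prove its analogue for GGD on the critical square lattice, where $\eta=1/4$, when $\alpha\le1/8$. The upper and lower bounds match up to constants at all times and all system sizes. The idea is that the slow part of the bath is a noisy measurement of the spins, with signal-to-noise ratio of order $\Gamma(t)$. This connects the memory to stochastic localization [9, 10]. We combine that connection with the spatial recursion of [2], the correlation inequality of Ding, Song and Sun [11], and the crossing formula of Chelkak and Smirnov [12]. For mean-field models, the spatial recursion is replaced by the weakening of couplings used by Bauerschmidt and Dagallier [13].

## II. Results

### A. Interacting spins with individual memory

Let $\Lambda$ be a finite set, and let
$$\pi(\sigma)\propto\exp\left(\tfrac12\sigma^\top J\sigma+h\cdot\sigma\right),\qquad\sigma\in\{\pm1\}^\Lambda,$$
with $J$ symmetric. The dynamics starts from $\sigma(0)\sim\pi$. Each spin has a Poisson clock of rate one. When the clock of spin $i$ rings at time $t$, the spin is reset to $\pm1$ with probabilities proportional to $\exp[\pm h_i^{\rm eff}(t-)]$, where
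$$h_i^{\rm eff}(t)=h_i+\sum_{j\ne i}J_{ij}\sigma_j(t)+\Gamma(0)\sigma_i(t)-\int_{(0,t]}\Gamma(t-s)\,d\sigma_i(s)+\xi_i(t).\tag{1}$$
The $\xi_i$ are centered Gaussian processes with covariance $\Gamma(|t-s|)$, independent of each other, of the clocks and of $\sigma(0)$. This is the GGD of [1] with self-memory only.

Throughout, the kernel has the form
$$\Gamma(t)=\int_{(0,\infty)}e^{-t/\tau}A(d\tau),\tag{2}$$
with $A$ a finite, nonzero, positive measure. We call it **$\alpha$-slow** if, for some $b>0$,
$$\Gamma(t)\ge b\left(\frac{1+s}{1+t}\right)^{\alpha}\Gamma(s)\qquad(0\le s\le t).\tag{3}$$
The kernel $(1+t)^{-\alpha}$ is $\alpha$-slow. The kernel $1/\log(e+t)$ is $\alpha$-slow for every $\alpha>0$.

We measure relaxation by
$$C_f(t)=\operatorname{Cov}\big(f(\sigma(0)),f(\sigma(t))\big),\qquad\rho(t)=\sup_f\frac{C_f(t)}{\operatorname{Var}f},\qquad t_{\rm rel}=\inf\{t:\rho(t)\le1/e\},$$
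where the supremum is over nonconstant $f$. Without memory, $t_{\rm rel}$ is the inverse spectral gap of Glauber dynamics, which we denote by $t_0$. The susceptibility $\chi$ is the largest eigenvalue of the covariance matrix of $\sigma$ under $\pi$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

### B. The susceptibility amplifies individual memory

The first result holds for couplings of either sign and for arbitrary fields.

**Theorem 1.** *For every $J$, every $h$ and every kernel (2),*
$$\chi\,\Gamma(t_{\rm rel})\le4\qquad\text{and}\qquad t_{\rm rel}\ge t_0\ge\chi.$$

The group therefore cannot relax until the kernel has fallen to order $1/\chi$. The remaining results give conditions under which it relaxes as soon as this happens.

### C. Exact exponents on the critical square lattice

Take $\Lambda=[-n,n]^2\cap\mathbb Z^2$, with free boundary conditions, zero field and nearest-neighbor coupling $\beta_c=\frac12\log(1+\sqrt2)$. Then $\chi\asymp n^{7/4}$. Write $M=\sum_i\sigma_i$, and let $\sigma_0$ be the central spin.

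**Theorem 2.** *Suppose that $\Gamma$ is $\frac18$-slow. For all $n\ge1$ and $t\ge0$,*
$$C_{\sigma_0}(t)\asymp\min\{\Gamma(t)^{1/7},\ n^{3/2}\Gamma(t)\},\tag{4}$$
$$\rho(t)\asymp\frac{C_M(t)}{\operatorname{Var}M}\asymp\min\{1,\ n^{7/4}\Gamma(t)\},\tag{5}$$
*and $\chi\Gamma(t_{\rm rel})\asymp1$. The constants depend only on $b$ and $\Gamma(0)$. In particular, for a fixed kernel with $\Gamma(t)\asymp(1+t)^{-\alpha}$ and $0<\alpha\le1/8$,*
$$t_{\rm rel}\asymp n^{7/(4\alpha)}.$$

In a large critical system, the autocorrelation of an individual is thus the seventh root of its memory kernel, up to constants. This also holds for logarithmic kernels.

### D. Mean-field groups

Now let $h=0$ and $J_{ij}\ge0$ for $i\ne j$. The diagonal of $J$ does not affect the model, so we choose it to make $J$ positive semidefinite. Let $\chi(\theta)$ be the susceptibility with couplings $(1-\theta)J$, and let $\|J\|$ be the operator norm.

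**Theorem 3.** *Suppose that*
$$\max\{1,\|J\|\}\,\chi(\theta)\le K/\theta\qquad(0<\theta\le1),\tag{6}$$
*and that $\Gamma$ is $\alpha$-slow with $0<\alpha<1/K$. Then, for all $t\ge0$,*
$$\rho(t)\asymp\min\{1,\chi\Gamma(t)\},$$
*and $\chi\Gamma(t_{\rm rel})\asymp1$. The constants depend only on $\alpha$, $b$, $\Gamma(0)$ and $K$.*

For a fixed kernel with $\Gamma(t)\asymp(1+t)^{-\alpha}$, the theorem gives $t_{\rm rel}\asymp\chi^{1/\alpha}$. It applies in particular to two families.

*All-to-all interactions.* For $N$ spins with $J_{ij}=\beta/N$ and $0\le\beta\le1$, we can take $K=1$. At criticality,
$$t_{\rm rel}\asymp N^{1/(2\alpha)}\qquad\text{for every }0<\alpha<1.$$
This formula fails for $\alpha>1$, because $t_{\rm rel}\ge\chi\asymp N^{1/2}$. The case $N=1$ shows that an isolated spin has autocorrelation of order $\Gamma(t)$.

*High-dimensional lattices.* For each $d\ge5$, condition (6) holds with one constant $K_d$ for the nearest-neighbor model on every finite subset of $\mathbb Z^d$ and every $\beta\le\beta_c$. Hence $t_{\rm rel}\asymp\chi^{1/\alpha}$ for $\alpha<1/K_d$, uniformly up to and including the critical point.

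### E. Where the exponents come from

The following picture guides the proofs, which are given in the Supplementary information (SI). Over a time $t$, bath modes with $\tau>t$ hardly move. At site $i$ their sum is $a\sigma_i+\sqrt a\,Z_i$, where $Z_i$ is a standard Gaussian variable and $a$ is at most of order $\Gamma(t)$.

This noisy record reveals the magnetization of a critical block of side $\ell$ once $a\ell^{7/4}$ exceeds one. Fluctuations on scales above $\ell(t)\asymp\Gamma(t)^{-4/7}$ are therefore remembered. They contribute $\ell(t)^{-1/4}\asymp\Gamma(t)^{1/7}$ to the variance of one spin.

The main work is to show that everything below this scale equilibrates within a time of order $t$. We do this by alternately increasing the block size and releasing slower bath modes. Condition (3) ensures that the time gained at each step pays for the larger block.

## III. Discussion

In the regimes we treat, the collective time scale is fixed by $\chi\Gamma(t_{\rm rel})\asymp1$. The two factors come from the two stages of inference in [1]: the static fit gives $\chi$, and the dynamical fit gives $\Gamma$. A kernel tail of height $1/\chi$, which is small near criticality, determines when the group relaxes. Conversely, the autocorrelation of an individual can misrepresent its memory. On the critical square lattice its decay exponent is seven times smaller than that of the kernel.

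The planar result does not cover the whole expected range. Following [5], one expects $z=\max\{z_0,7/(4\alpha)\}$, with a crossover near $\alpha=0.81$. Theorem 1 gives the corresponding lower bound, but we prove the matching upper bound only for $\alpha\le1/8$. The restriction comes from the exponent $\kappa<14$ in the static block inequality of Lemma 4. The rest of the proof works for any $\alpha<1$ such that this inequality holds with $\kappa<7/(4\alpha)$.

Our results concern stationary correlations of binary spins, and the upper bounds use ferromagnetic inequalities. They do not cover oscillating kernels, memory between individuals, or the four-state model fitted to the mice in [1].

## IV. Materials and Methods

### Correlation inequalities

For finite ferromagnets we use the FKG inequality, and Griffiths' inequality that zero-field correlations increase with the couplings [14]. For any external field $h$,
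$$0\le\operatorname{Cov}_h(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_{h=0}.\tag{7}$$
The upper bound is Corollary 1.3 of [11]. It follows that the norm of the covariance matrix in any field is at most the zero-field susceptibility.

### Critical planar correlations

We use the following standard estimates at $\beta_c$ in zero field [15, 16]. In any finite set with free boundary conditions,
$$\langle\sigma_i\sigma_j\rangle\le C(1+|i-j|)^{-1/4}.\tag{8}$$
A matching lower bound holds in $[-n,n]^2$ when $i,j\in[-n/2,n/2]^2$. Consequently $\chi\asymp n^{7/4}$ and $\operatorname{Var}M\asymp n^{15/4}$. With plus boundary conditions,
$$\langle\sigma_0\rangle^+_{[-r,r]^2}\le C(1+r)^{-1/8}.\tag{9}$$

### Crossing probabilities

Take a critical rectangle with $w$ rows and $w'+2$ columns. Merge each of its two end columns into a single spin, and let $q(w',w)$ be the zero-field correlation of these two spins. This is the random-cluster crossing probability with the two ends wired separately.

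Theorem C of [12] gives, as the rectangle grows with $w'/w$ fixed,
$$\frac q{1-q}\longrightarrow\frac1{\sqrt2}\sqrt{\frac{1-\sqrt v}{1-\sqrt{1-v}}},\qquad v=\lambda(\mathrm i\,w/w'),$$
where $\lambda$ is the elliptic modular function. The factor $1/\sqrt2$ converts the loop weights of [12] to separate wiring, under which a configuration without a crossing has one extra loop.

If $w'/w\ge8/17$, then $v\ge\lambda(17\mathrm i/8)=0.01997\ldots$, and the limit is at most $\sqrt{(1-\sqrt v)/v}<6.6$. Thus, for all sufficiently large rectangles,
$$\frac1{1-q(w',w)}\le7.6\qquad\text{when }w'/w\in\{8/17,\ 1/2\}.\tag{10}$$

### Mean-field susceptibilities

For all-to-all interactions, the mean-field bound [17] gives $\chi(\theta)\le[1-(1-\theta)\beta]^{-1}\le1/\theta$. At $\beta=1$ one has $\chi\asymp N^{1/2}$ [18].

On $\mathbb Z^d$ with $d\ge5$, the infinite-volume susceptibility at $\beta'<\beta_c$ is at most $C_d/(\beta_c-\beta')$ [19]. Choosing $J_{ii}=2d\beta$ makes $J$ positive semidefinite with $\|J\|\le4d\beta_c$. Griffiths' inequality then gives (6).

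### Reduction to finite sums of exponentials

Condition on the ring times in a bounded interval. The probability of any sequence of updates is then the expectation of a bounded continuous function of finitely many values of $\Gamma$ and $\xi$. Hence $C_f(t)$ is continuous under pointwise convergence of the kernel.

Every kernel (2) is a locally uniform limit of finite positive sums of exponentials with the same value at zero. If it satisfies (3), the approximations eventually satisfy (3) with $b/2$ on any fixed bounded interval. Our upper bounds at time $t$ use (3) only on $[0,t]$, and their constants do not depend on the number of exponentials.

It therefore suffices to prove the upper bounds for finite sums. The same is true of Lemma 1, by dominated convergence, and of the positivity and monotonicity of $C_f$.

# Supplementary information

Unless stated otherwise, $\Gamma(t)=\sum_lA_le^{-t/\tau_l}$ is a finite sum with $A_l>0$. The constants $c,C>0$ may change from line to line. They depend only on the parameters listed in the theorem being proved.

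## 1. Markovian embedding and the general lower bound

### A. The bath modes

We use the usual embedding of exponential kernels, as in [6]. Attach to each spin the modes
$$dx_{il}=-\frac{x_{il}-A_l\sigma_i}{\tau_l}\,dt+\sqrt{2A_l/\tau_l}\;d\mathsf B_{il},$$
driven by independent Brownian motions. Given $\sigma(0)$, start them independently from $\mathcal N(A_l\sigma_i(0),A_l)$. Solving the equation gives
$$x_{il}(t)=A_l\sigma_i(t)-\int_{(0,t]}A_le^{-(t-s)/\tau_l}\,d\sigma_i(s)+\xi_{il}(t).$$
Here the $\xi_{il}$ are independent stationary Gaussian processes with covariances $A_le^{-|t-s|/\tau_l}$, independent of $\sigma(0)$. Thus $\sum_lx_{il}$ is the sum of the last three terms of (1).

The pair $(\sigma,x)$ is Markovian. Consider the measure
$$\nu(\sigma,dx)=\pi(\sigma)\prod_{i,l}\mathcal N(A_l\sigma_i,A_l)(dx_{il}).$$
Its dependence on $\sigma$ is through $\pi(\sigma)\exp(\sum_{i,l}x_{il}\sigma_i)$, so each spin update is a heat-bath update for $\nu$. The generator $\mathcal L$ is therefore self-adjoint in $L^2(\nu)$. Its Dirichlet form is $D=D_\Lambda$, where
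$$D_R(u)=\sum_{i\in R}\left[\mathbb E\operatorname{Var}(u\mid\sigma_{\Lambda\setminus i},x)+\sum_l\frac{A_l}{\tau_l}\,\mathbb E\Big(\frac{\partial u}{\partial x_{il}}\Big)^2\right].\tag{S1}$$
By the spectral theorem, each $C_f$ is nonnegative and nonincreasing.

### B. A test function in the bath

The classical lower bound on critical slowing down tests the generator on the magnetization [20]. We test it on the bath.

**Lemma 1.** *For any $J$, $h$ and $f$, any nonzero $\varphi\in\mathbb R^\Lambda$ and any $T>0$,*
$$\frac1T\int_0^\infty e^{-s/T}C_f(s)\,ds\ \ge\ \frac{\Gamma(T)\operatorname{Cov}(f,\varphi\cdot\sigma)^2}{|\varphi|^2+\Gamma(T)\operatorname{Var}(\varphi\cdot\sigma)}.\tag{S2}$$
*If $f$ is a slowest nonconstant eigenfunction of memoryless Glauber dynamics, then also $C_f(t)\ge e^{-t/t_0}\operatorname{Var}f$.*

*Proof.* Center $f$. The left side of (S2) is $\langle f,(1-T\mathcal L)^{-1}f\rangle$. By Cauchy–Schwarz, it is at least
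$$\frac{\operatorname{Cov}(f,u)^2}{\operatorname{Var}u+TD(u)}$$
for any nonconstant $u$ in the form domain. Choose $u=\sum_{i,l}\varphi_ie^{-T/\tau_l}x_{il}$. Then $\mathbb E[u\mid\sigma]=\Gamma(T)\,\varphi\cdot\sigma$, and
$$\operatorname{Var}u+TD(u)=\Gamma(T)^2\operatorname{Var}(\varphi\cdot\sigma)+|\varphi|^2\sum_lA_l(1+T/\tau_l)e^{-2T/\tau_l}.$$
The last sum is at most $\Gamma(T)$, because $(1+y)e^{-y}\le1$. This proves (S2).

For the second claim, extra conditioning lowers an expected conditional variance. So $D(f)$ is at most the memoryless Dirichlet form of $f$, which equals $\operatorname{Var}f/t_0$. Jensen's inequality for the spectral measure gives $C_f(t)\ge\operatorname{Var}f\cdot\exp[-tD(f)/\operatorname{Var}f]$. ∎

**Proof of Theorem 1.** Lemma 1 holds for every kernel (2) by approximation, and it gives $t_{\rm rel}\ge t_0$.

Let $\varphi$ be a top unit eigenvector of the covariance matrix. The function $f=\varphi\cdot\sigma$ has variance $\chi$ and memoryless Dirichlet form at most one. Hence $t_0\ge\chi$.

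If $t_{\rm rel}=\infty$, the remaining claim is trivial, since $\Gamma(\infty)=0$. Otherwise, apply (S2) to this $f$ with $T=t_{\rm rel}$. We have $C_f(s)\le\chi$ for all $s$, and $C_f(s)\le\chi/e$ for $s>T$. Therefore
$$\frac{\chi\Gamma(T)}{1+\chi\Gamma(T)}\le1-e^{-1}+e^{-2}<\frac45.\qquad∎$$

## 2. Conditioning on the slow modes

From now on we work in the setting of Theorem 2, with $\alpha=1/8$, or in that of Theorem 3. In the latter, (6) at $\theta=1$ gives $K\ge\max\{1,\|J\|\}$. Thus $\alpha<1$ in both settings.

For $u=u(\sigma,x)$ in the form domain and a $\sigma$-field $\mathcal G$, write
$$V(\mathcal G)=\mathbb E\operatorname{Var}(u\mid\mathcal G).$$

### A. Two standard variance inequalities

Suppose that $\mathcal A$ and $\mathcal B$ contain $\mathcal G$ and, conditionally on $\mathcal G$, have maximal correlation at most $q<1$. On functions orthogonal to $L^2(\mathcal G)$, the sum of the projections onto $L^2(\mathcal A)$ and $L^2(\mathcal B)$ has norm at most $1+q$. Hence
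$$V(\mathcal G)\le\frac{V(\mathcal A)+V(\mathcal B)}{1-q}.\tag{S3}$$

The second inequality is the variance estimate of stochastic localization [9, 10].

**Lemma 2.** *Let $\sigma$ be a random spin vector, $u$ a square-integrable random variable, and $Q$ a positive semidefinite matrix. Let $Y_a=aQ^{1/2}\sigma+\mathsf B_a$, where the Brownian motion $\mathsf B$ is independent of $(\sigma,u)$. Let $(\mathcal Y_a)$ be the filtration of $Y$.*

*Conditioning on $\mathcal Y_a$ tilts the law by $\exp(Y_a\cdot Q^{1/2}\sigma-\frac a2\sigma^\top Q\sigma)$, and*
$$-\frac d{da}V(\mathcal Y_a)=\mathbb E\big|Q^{1/2}\operatorname{Cov}(\sigma,u\mid\mathcal Y_a)\big|^2.\tag{S4}$$
*If $\|\operatorname{Cov}(\sigma\mid\mathcal Y_y)\|\le k(y)$ for a deterministic function $k$ on $[a,a']$, then*
$$V(\mathcal Y_a)\le V(\mathcal Y_{a'})\exp\Big(\|Q\|\int_a^{a'}k(y)\,dy\Big).\tag{S5}$$

*Proof.* The tilt is Bayes' formula. By Itô's formula, the martingale $\mathbb E[u\mid\mathcal Y_a]$ is the stochastic integral of $Q^{1/2}\operatorname{Cov}(\sigma,u\mid\mathcal Y_a)$ against the innovation Brownian motion. Itô's isometry gives (S4). By Cauchy–Schwarz, the right side of (S4) is at most $\|Q\|k(a)V(\mathcal Y_a)$. Integration gives (S5). ∎

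Lemma 2 applies to the bath. Take a set of modes of total weight $a=\sum A_l$. Their sum at each site is a sufficient statistic for $\sigma$. Jointly with $\sigma$, it has the law of $Y_a$ with $Q=I$. Moreover,
$$\sum_{l:\,\tau_l>s}A_l\le e\,\Gamma(s).\tag{S6}$$

### B. A step in time

For Theorem 3, introduce an auxiliary observation $W_\theta=\theta J^{1/2}\sigma+\mathsf B_\theta$, with $\mathsf B$ independent of $(\sigma,x)$. It is not part of the dynamics. For Theorem 2 we do not use it, and always set $\theta=0$.

For $R\subset\Lambda$, $\theta\in[0,1]$ and $t\ge0$, let $\mathcal G(R,\theta,t)$ be generated by:

- all spins and modes outside $R$;
- the path of $W$ on $[0,\theta]$;
- all modes with $\tau_l>t$.

Abbreviate $V(\mathcal G(R,\theta,t))$ to $V(R,\theta,t)$.

Given $\mathcal G(R,\theta,t)$, the spins in $R$ form an Ising model with couplings $(1-\theta)J$ and some external field. Given these spins as well, the unrevealed modes are independent with laws $\mathcal N(A_l\sigma_i,A_l)$.

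Let $\chi(R,\theta)$ be the zero-field susceptibility of this model on $R$. By (7), it bounds the norm of the conditional covariance matrix, even after any further change of field.

**Lemma 3.** *For $0\le s\le t$,*
$$V(R,\theta,t)\le2\exp\big[e\,\Gamma(s)\chi(R,\theta)\big]\,\big[V(R,\theta,s)+tD_R(u)\big].$$

*Proof.* Let $\zeta$ be the collection of modes in $R$ with $s<\tau_l\le t$. Set $\mathcal G=\mathcal G(R,\theta,t)$ and $\mathcal A=\mathcal G(R,\theta,s)$, so that $\mathcal A$ is generated by $\mathcal G$ and $\zeta$. Let $\mathcal B$ be generated by $\mathcal G$ and all spins and modes other than $\zeta$.

Condition on $\mathcal G$. Since $\zeta$ depends on $\mathcal B$ only through $\sigma_R$, the maximal correlation $q$ between $\mathcal A$ and $\mathcal B$ is that between $\zeta$ and $\sigma_R$. Apply (S5) with $Q=I$ to functions of $\sigma_R$, and use (S6). This gives
$$1-q^2\ge\exp[-e\,\Gamma(s)\chi(R,\theta)].$$

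The Gaussian Poincaré inequality gives
$$V(\mathcal B)\le\sum_{i\in R}\ \sum_{l:\,s<\tau_l\le t}A_l\,\mathbb E\Big(\frac{\partial u}{\partial x_{il}}\Big)^2\le tD_R(u).$$
Now use (S3) and $(1-q)^{-1}\le2(1-q^2)^{-1}$. ∎

### C. A step in space

A subset of $\mathbb Z^2$ has *size at most $L$* if it fits in a square with at most $L$ sites on each side. The next lemma follows the overlapping-rectangle strategy of [2]. We need it in arbitrary fields, because the revealed modes act as fields.

**Lemma 4.** *In the setting of Theorem 2, put $\kappa=\log_2(4\cdot7.6^4)<14$. Let $1\le\ell\le L$, and let $R\subset\Lambda$ have size at most $L$. There are sets $B\subset R$ of size at most $\ell$ and weights $c_B\ge0$ such that, for every $u$ and $t$,*
$$V(R,0,t)\le\sum_Bc_BV(B,0,t),\qquad\max_i\sum_{B\ni i}c_B\le C(L/\ell)^\kappa.$$

*Proof.* Write $V(B)$ for $V(B,0,t)$.

*i. Two overlapping rectangles.* Let the rectangle $S$ be the union of two rectangles $S_1,S_2$ with the same $w$ rows. Suppose that their overlap $O$ has $w'$ columns. We claim that
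$$V(R\cap S)\le\frac{V(R\cap S_1)+V(R\cap S_2)}{1-q(w',w)}.\tag{S7}$$

Condition on $\mathcal G(R\cap S,0,t)$. Let $X$ and $Y$ be the spin configurations in $R\cap(S_1\setminus O)$ and $R\cap(S_2\setminus O)$. Attaching their conditionally independent modes does not change their maximal correlation. By (S3), it suffices to bound this correlation by $q(w',w)$. We may assume that both sets are nonempty.

The joint law has the form $f_1(X)f_2(Y)e^{F(X,Y)}$, where $e^F$ is the partition function of $R\cap O$ with boundary spins $X,Y$. Extend $F$ bilinearly to signed measures.

For $X\ge X'$, the difference $F(X,Y)-F(X',Y)$ is the logarithm of the expectation of an increasing function of the spins in $R\cap O$. By FKG, it increases with $Y$. Thus
$$F(\delta_X-\delta_{X'},\,\delta_Y-\delta_{Y'})\ge0\qquad\text{if }X\ge X'\text{ and }Y\ge Y'.$$

Now take arbitrary configurations, and put $\mu_1=\delta_X-\delta_{X'}$ and $\mu_2=\delta_Y-\delta_{Y'}$. On side $j=1,2$, let $\epsilon_j=\delta_+-\delta_-$, where $\pm$ are the constant configurations. Each of $\epsilon_j\pm\mu_j$ is a sum of two ordered differences. Therefore
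$$0\le F(\epsilon_1+\mu_1,\epsilon_2-\mu_2)+F(\epsilon_1-\mu_1,\epsilon_2+\mu_2)=2F(\epsilon_1,\epsilon_2)-2F(\mu_1,\mu_2).$$
Define $J_*$ by $4J_*=F(\epsilon_1,\epsilon_2)$. We have shown that every cross-ratio of the joint law is at most $e^{4J_*}$.

We next use the Birkhoff–Hopf argument [21]. If the likelihood ratio of two distinct probability laws lies in $[m_1,m_2]$, their total variation distance is at most
$$\frac{(m_2-1)(1-m_1)}{m_2-m_1}\le\frac{\sqrt{m_2}-\sqrt{m_1}}{\sqrt{m_2}+\sqrt{m_1}}.$$
For two conditional laws of $Y$ given $X$, or of $X$ given $Y$, we can take $m_2/m_1\le e^{4J_*}$. Both conditional expectation operators therefore contract oscillations by the factor $\tanh J_*$. The squared maximal correlation is an eigenvalue of their product, with a nonconstant eigenfunction. So the maximal correlation is at most $\tanh J_*$.

Finally, merge the spins of $X$ into one spin and those of $Y$ into another. Choose the fields on these two spins so that their marginal law is proportional to $e^{J_*\sigma\sigma'}$. Their covariance is then $\tanh J_*$. By (7), it is at most their zero-field correlation. By Griffiths' inequality, that correlation is at most $q(w',w)$. This proves (S7).

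*ii. Halving a rectangle.* In units of an integer $p$, make four successive replacements. Each replaces a rectangle by two overlapping ones.

| Rectangle | Each new rectangle | Relative shift | $w'/w$ |
|---|---|---|---|
| $24\times20$ | $17\times20$ | 7, horizontal | $10/20$ |
| $17\times20$ | $17\times14$ | 6, vertical | $8/17$ |
| $17\times14$ | $12\times14$ | 5, horizontal | $7/14$ |
| $12\times14$ | $12\times10$ | 4, vertical | $6/12$ |

By (10) and (S7), each replacement costs a factor of at most $7.6$, provided $p$ is at least an absolute integer $p_0$.

Start from a rectangle with sides $12p2^k$ and $10p2^k$ that contains $R$, and halve it $k$ times. We obtain $16^k$ rectangles with sides $12p$ and $10p$, counted with multiplicity. Each has weight $7.6^{4k}$. Their offsets are
$$p\,(7j_1+5j_2,\ 6j_3+4j_4),\qquad0\le j_1,j_2,j_3,j_4<2^k.$$
Fix a site and the indices $j_2,j_4$. At most two values of $j_1$ and two values of $j_3$ give a rectangle containing that site. The total weight covering it is therefore at most $4\cdot4^k\cdot7.6^{4k}=4\cdot2^{\kappa k}$.

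*iii. Choosing the scales.* Take $p=\max\{p_0,\lfloor\ell/12\rfloor\}$, and let $k\ge0$ be the least integer with $10p2^k\ge L$. Then $2^k\le CL/\ell$. If $p=\lfloor\ell/12\rfloor$, the intersections of the final rectangles with $R$ are the required sets.

Otherwise, each intersection $B$ has size at most $12p_0$. Removing the couplings inside $B$ turns its conditional law into a product over sites. The density between the two laws is bounded above and below by absolute constants, whatever the field. The Efron–Stein inequality and comparison of the two laws give $V(B)\le C\sum_{i\in B}V(\{i\})$. Single sites have size at most $\ell$, which completes the proof. ∎

## 3. Combining the scales

### A. A conditional Poincaré inequality

Define
$$\theta(t)=\Gamma(t)/\Gamma(0),\qquad\ell(t)=\theta(t)^{-4/7}.$$

**Proposition 5.** *In the setting of Theorem 2, every $R\subset\Lambda$ of size at most $\ell(t)$ satisfies*
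$$V(R,0,t)\le C(1+t)D_R(u).$$
*In the setting of Theorem 3,*
$$V(\Lambda,\theta(t),t)\le C(1+t)D(u).$$

*Proof.* In either setting, let $P(t)$ be the smallest constant that can replace $C(1+t)$ for all admissible $u$ and $R$.

At $t=0$ all modes are revealed. In the planar case $R$ is at most one site, so $P(0)\le1$ by (S1). In the mean-field case $\theta(0)=1$, so the spins are conditionally independent. Applying Efron–Stein and then dropping the conditioning on $W$ again gives $P(0)\le1$.

We claim that, for some $\gamma<1$ and all $0\le s\le t$,
$$P(t)\le C_1\Big(\frac{1+t}{1+s}\Big)^\gamma\,[P(s)+t].\tag{S8}$$

In the planar case, apply Lemma 4 with the sizes $\ell(t)$ and $\ell(s)$. By (8), each resulting set satisfies
$$\chi(B,0)\le C\ell(s)^{7/4}=C\,\Gamma(0)/\Gamma(s).$$
Lemma 3 then gives $V(B,0,t)\le C[P(s)+t]D_B(u)$. Since $D_B$ is a sum over the sites of $B$,
$$\sum_Bc_BD_B(u)\le C\big(\Gamma(s)/\Gamma(t)\big)^{4\kappa/7}D_R(u).$$
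Condition (3) yields (S8) with $\gamma=4\alpha\kappa/7=\kappa/14<1$.

In the mean-field case, condition on the modes with $\tau_l>t$ and apply (S5) with $Q=J$. By (6) and (7),
$$V(\Lambda,\theta(t),t)\le\big(\theta(s)/\theta(t)\big)^KV(\Lambda,\theta(s),t).$$
Also $\Gamma(s)\chi(\Lambda,\theta(s))\le K\Gamma(0)$. Lemma 3 and condition (3) yield (S8) with $\gamma=\alpha K<1$.

Choose $m\ge2$ so large that $C_1m^\gamma\le m/2$. If $1+t\le m$, then (S8) with $s=0$ gives $P(t)\le m(1+t)/2$. If $1+t>m$, choose $s$ by $1+s=(1+t)/m$. Then
$$\frac{P(t)}{1+t}\le\frac12\,\frac{P(s)}{1+s}+\frac m2.$$
Induction gives $P(t)\le m(1+t)$ for all $t$. ∎

### B. From conditional variances to time correlations

Call a positive nonincreasing function $g$ *admissible* if $g(s)/g(t)\le\Gamma(s)/\Gamma(t)$ whenever $s\le t$. An admissible function satisfies (3) with the same $b$ and $\alpha$.

**Lemma 6.** *Let $(\mathcal H_s)_{s\ge0}$ be decreasing $\sigma$-fields such that $V(\mathcal H_s)\le C(1+s)D(u)$ for all $u$. Let $g$ be admissible. Suppose that $f=f(\sigma)$ satisfies*
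$$\operatorname{Var}f\le Cg(0),\qquad\operatorname{Var}\mathbb E[f\mid\mathcal H_s]\le Cg(s)\quad(s\ge0).$$
*Then $C_f(t)\le C'g(t)$ for all $t\ge0$.*

*Proof.* For $t\le1$, use $C_f(t)\le\operatorname{Var}f$ and (3).

For $t>1$, center $f$ and put $u=e^{t\mathcal L}f$. The spectral theorem gives
$$\langle f,u\rangle=C_f(t),\qquad\|u\|_2^2\le C_f(t),\qquad tD(u)\le C_f(t).$$
Let $s_j=2^{j-k}t$ for $0\le j\le k$, with $k$ chosen so that $s_0\in(1/2,1]$. Put $f_j=\mathbb E[f\mid\mathcal H_{s_j}]$, $f_{-1}=f$ and $s_{-1}=0$.

The difference $f_{j-1}-f_j$ is orthogonal to $L^2(\mathcal H_{s_j})$, and its squared norm is at most $Cg(s_{j-1})$. Hence
$$C_f(t)=\langle f_k,u\rangle+\sum_{j=0}^k\langle f_{j-1}-f_j,u\rangle\le C\sqrt{g(t)}\,\|u\|_2+C\sum_{j=0}^k\sqrt{g(s_{j-1})\,s_j\,D(u)}.$$
By (3), $g(s_{j-1})s_j\le C2^{-(k-j)(1-\alpha)}\,t\,g(t)$. Since $\alpha<1$, the sum is bounded by a geometric series. We obtain $C_f(t)\le C\sqrt{g(t)C_f(t)}$, as required. ∎

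## 4. Proof of Theorems 2 and 3

We use the two admissible functions
$$g_1(t)=\min\{1,\chi\Gamma(t)\},\qquad g_2(t)=\Gamma(t)\min\{n,\ell(t)\}^{3/2}.$$
The second is needed only in the planar case, where it is comparable to the right side of (4).

### A. Upper bounds in the plane

Put $r(s)=\lfloor(\ell(s)-1)/2\rfloor$, and define
$$R_s=[-r(s),r(s)]^2\cap\Lambda,\qquad\mathcal H_s=\mathcal G(R_s,0,s).$$
These $\sigma$-fields decrease, and Proposition 5 gives $V(\mathcal H_s)\le C(1+s)D(u)$. Note that $1+r(s)\ge\ell(s)/3$. Thus $\ell(s)\le3n$ if $R_s\ne\Lambda$, while $\ell(s)\ge n$ if $R_s=\Lambda$.

*The central spin.* First reveal the variables outside $R_s$, and then the slow modes inside. Equations (S4), (S6), (7) and (8) give
$$\operatorname{Var}\mathbb E[\sigma_0\mid\mathcal H_s]\le\mathbb E\Big[\mathbb E[\sigma_0\mid\sigma_{\Lambda\setminus R_s}]^2\Big]+C\,\Gamma(s)\sum_{j\in R_s}(1+|j|)^{-1/2}.$$
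The second term is at most $Cg_2(s)$. The first term vanishes if $R_s=\Lambda$. Otherwise, FKG and (9) bound it by
$$C\ell(s)^{-1/4}=C\theta(s)\ell(s)^{3/2}\le Cg_2(s).$$
Lemma 6 gives $C_{\sigma_0}(t)\le Cg_2(t)$.

*An arbitrary observable.* Let $\operatorname{Var}f=1$. If $R_s=\Lambda$, then (S5) and (S6) give
$$\operatorname{Var}\mathbb E[f\mid\mathcal H_s]\le1-\exp[-e\chi\Gamma(s)]\le Cg_1(s).$$
If $R_s\ne\Lambda$, then $\chi\Gamma(s)\ge c$, so the trivial bound of one suffices. Lemma 6 gives $\rho(t)\le Cg_1(t)$.

### B. Upper bound in the mean-field case

Take $\mathcal H_s=\mathcal G(\Lambda,\theta(s),s)$. These $\sigma$-fields decrease, and Proposition 5 applies to them. By Griffiths' inequality, $\chi(\theta)\le\chi$ for all $\theta$.

Let $\operatorname{Var}f=1$. Apply (S5) once to the slow modes and once to $W$. This gives
$$\operatorname{Var}\mathbb E[f\mid\mathcal H_s]\le1-\exp\big[-\big(e\Gamma(s)+\|J\|\theta(s)\big)\chi\big]\le Cg_1(s).$$
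Lemma 6 again gives $\rho(t)\le Cg_1(t)$.

### C. Matching lower bounds

By the approximation in Materials and Methods, the upper bounds and (S2) hold for all kernels allowed in the theorems. We now work directly with such a kernel. We first establish
$$\frac1T\int_0^\infty e^{-s/T}C_f(s)\,ds\ge c\,g(T)\qquad(T>0)\tag{S9}$$
in three cases.

1. In Theorem 3, let $\varphi$ be a top unit eigenvector of the covariance matrix, and take $f=\varphi\cdot\sigma/\sqrt\chi$. The right side of (S2) is $\chi\Gamma(T)/(1+\chi\Gamma(T))$. So (S9) holds with $g=g_1$.

2. In Theorem 2, take $\varphi\equiv1$ and $f=M/\sqrt{\operatorname{Var}M}$. Since $\operatorname{Var}M/|\Lambda|\asymp\chi$, (S9) again holds with $g=g_1$.

3. In Theorem 2, take $f=\sigma_0$. Put $L=\min\{n,\ell(T)\}$, and let $\varphi$ be the indicator of $[-L/2,L/2]^2$. By (8) and its matching lower bound,
$$\operatorname{Cov}(\sigma_0,\varphi\cdot\sigma)\ge cL^{7/4},\qquad|\varphi|^2\le CL^2,\qquad\operatorname{Var}(\varphi\cdot\sigma)\le CL^{15/4}.$$
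Since $\Gamma(T)L^{7/4}\le\Gamma(0)$, the right side of (S2) is at least $c\,\Gamma(T)L^{3/2}$. So (S9) holds with $g=g_2$.

In each case we have already proved $C_f\le Cg$. For $t\ge1$ and $m\ge1$, condition (3) gives
$$\int_0^tg(s)\,ds\le Ct\,g(t),\qquad g(mt)\ge b\,m^{-\alpha}g(t).$$
Apply (S9) with $T=mt$, and use the monotonicity of $C_f$:
$$cb\,m^{-\alpha}g(t)\le C_f(t)+\frac1{mt}\int_0^tC_f(s)\,ds\le C_f(t)+\frac Cm\,g(t).$$
Since $\alpha<1$, a sufficiently large fixed $m$ gives $C_f(t)\ge c'g(t)$. For $t<1$, use $C_f(t)\ge C_f(1)$ and (3). This proves (4), (5) and the estimate on $\rho$ in Theorem 3.

Finally, $\rho(t)\le C\chi\Gamma(t)$ tends to zero, so $t_{\rm rel}$ is finite. For $t<t_{\rm rel}$ we have $1/e<\rho(t)\le C\chi\Gamma(t)$. By continuity of $\Gamma$ and Theorem 1,
$$c\le\chi\,\Gamma(t_{\rm rel})\le4.$$
Theorem 1 also gives $t_{\rm rel}\ge\chi\ge1$. For a kernel with $\Gamma(t)\asymp(1+t)^{-\alpha}$ and $\alpha$ in the range of either theorem, it follows that $t_{\rm rel}\asymp\chi^{1/\alpha}$. On the critical square lattice this is $n^{7/(4\alpha)}$. ∎
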